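# How Good are Learned Low-Rank Approximations in Gaussian Process Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$r$ Gaussian process regression in which the features come from a neural network of width $r$ whose weights are inferred from the data. For any depth and any $N$ bounded inputs, in any dimension, we determine the Kullback–Leibler divergence of this model from its limiting Gaussian process to leading order in $N$. It is a difference of two log-determinants, given by an explicit recursion on kernel matrices. For every $\delta>0$, the formula is accurate to $\delta N$ at all but $O(\delta^{-4})$ dyadic widths $r\le N$. Its main ingredient is a decomposition theorem: at noncritical widths with $r\ll N\ll r^2$, a deep network is approximately a sum of independent shallow networks, one per layer, and an independent Gaussian process.

## 1 Introduction

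Gaussian process (GP) regression models $N$ responses as $y\sim\mathcal N(0,K+\sigma^2I)$, where $K$ is a kernel matrix. Exact inference is expensive, so $K$ is often replaced by $\Xi\Xi^\top$ for an $N\times r$ feature matrix $\Xi$.

Daskalakis, Dellaportas and Panos (2022) measure the price of this replacement by the Kullback–Leibler (KL) divergence between the two marginal likelihoods. They find ranks at which it is at most $\varepsilon N$, for modified Fourier features and for Mercer truncation. In their theorems the features are fixed before the responses are seen. The best predictions in their experiments, however, use features computed by a deep network fitted to the data.

We ask what happens when the features are learned. If the network weights have a Gaussian prior and are integrated out, the marginal likelihood $Q$ is a mixture of rank-$r$ GPs. As $r\to\infty$ it converges to a GP $P=\mathcal N(0,K+\sigma^2I)$. How far is $Q$ from $P$ when $N$ is much larger than $r$? The rank alone does not decide this, because a mixture is not confined to one subspace. The question amounts to computing the mutual information between a deep Bayesian network and its training responses.

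Our main result (Thm 3) is the formula

$$\mathrm{KL}(Q\|P)=\tfrac12\log\det(K+\sigma^2I)-\tfrac12\log\det(R+\sigma^2I)+O(N\varepsilon^{1/4}).$$

Here $R$ is an explicit matrix, and $\varepsilon$ measures how close $r$ is to a critical width. No distribution is assumed for the inputs, and no constant depends on their dimension. For every input set, the values of $\varepsilon$ over all dyadic widths $r\le N$ have a bounded sum.

The main difficulty is the range $r\ll N\ll r^2$. There the data can be enough to separate the network from its GP, but they are too few to determine a hidden weight matrix. We show that the composition of $L$ layers then turns into a sum of $L$ independent shallow networks and a GP with covariance $R$ (Thm 2). The shallow networks carry only $o(N)$ nats of information.

For inputs on a high-dimensional sphere the formula has a closed form (Thm 6). Already with two hidden layers it shows a phase that is absent with one. In this phase the network learns a definite fraction of the variance that the GP must treat as noise, and the rest remains noise.

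The results concern Bayesian inference with equal widths, smooth bounded activations and fixed noise. They do not address the cost of computing the posterior, and the formula does not cover the critical widths.

**Paper Roadmap.** Sec 2 reviews related work and Sec 3 defines the models. Sec 4 states the decomposition, the KL formula and their consequences for prediction. Sec 5 evaluates the formula on the sphere. Proofs are in Appendix A.

## 2 Related work

Fixed low-rank approximations are analyzed by Rahimi and Recht (2007), Burt et al. (2019) and Daskalakis et al. (2022). Features are learned in deep kernel learning (Wilson et al. 2016), and are given priors by Gal and Turner (2015) and Cutajar et al. (2017).

The GP limit of wide networks is due to Neal (1996), and Lee et al. (2018) treat the deep case. Quantitative versions include Eldan et al. (2021), Basteri and Trevisan (2024) and Wiederhold et al. (2026). These works bound the distance to the limit from above. We compute the divergence also when it is of order $N$.

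The closest work is that of Camilli et al. (2025), which proves a conjecture of Cui et al. (2023). For i.i.d. Gaussian inputs and odd activations, they show that a deep network has asymptotically the mutual information of a generalized linear model. Their bound requires $N=o(d^{3/2})$, where $d$ is the smallest of the widths and the input dimension. They allow general output channels, while we assume Gaussian noise. We allow arbitrary bounded inputs and cover ranges in which no such reduction holds.

Statistical physics gives predictions for $N\asymp r$ (Pacelli et al. 2023; Baglioni et al. 2026) and for $N\asymp r^2\asymp D^2$, where $D$ is the input dimension (Barbier et al. 2025). Both are critical scalings in our sense. To our knowledge, no formula was known for deep nonlinear networks on arbitrary inputs when $N/r$ grows polynomially.

We use several existing tools. The martingale coupling in Lemma 7 is that of Eldan et al. (2020). Continuity of entropy in Wasserstein distance is due to Polyanskiy and Wu (2016). Lemma 10 is a version of the concentration of backward kernels (Jacot et al. 2018; Arora et al. 2019). Sec 5 splits kernels by polynomial degree, following Ghorbani et al. (2021). The new step is Lemma 9, which removes one layer of the network.

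## 3 Preliminaries

We write $\circ$ for the entrywise product, $\|\cdot\|_*$ for the nuclear norm and $\mathcal W$ for the quadratic Wasserstein distance. Scalar functions act entrywise on vectors, and $a\ll b$ means $a/b\to0$.

### 3.1 Low-rank GP regression with learned features

Let $X\in\mathbb R^{N\times D}$ have rows of length at most $\rho$. Let $\phi_1,\dots,\phi_L$ be $C^4$ activations that are bounded together with their first four derivatives. Put

$$\Xi_0=X,\qquad Z_\ell=\Xi_{\ell-1}W_\ell,\qquad \Xi_\ell=\phi_\ell(Z_\ell)/\sqrt r,\qquad f=\Xi_Lw,\qquad y=f+\sigma\zeta .$$

Each $W_\ell$ has $r$ columns, and all entries of $W_1,\dots,W_L,w,\zeta$ are independent standard Gaussians. With $G_\ell=\Xi_\ell\Xi_\ell^\top$, the law of $y$ is

$$Q=\mathbb E\,\mathcal N(0,G_L+\sigma^2I).$$

For example, $L=1$ and $\phi_1=\cos+\sin$ give Fourier features for the Gaussian kernel, with inferred frequencies. Several $\tanh$ layers may precede such a Fourier layer.

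Throughout, $C$ depends only on $L$, $\rho$, the bounds on the activations and, where it appears, $\sigma$.

### 3.2 The limiting GP

For $0\preceq A\preceq K$, take independent $u\sim\mathcal N(0,A)$ and $v,v'\sim\mathcal N(0,K-A)$. Define the positive semidefinite matrices

$$\kappa_g(K,A)=\mathbb E\,g(u+v)g(u+v')^\top,\qquad \kappa_g(K)=\kappa_g(K,K).$$

The forward and backward kernels are

$$K_0=XX^\top,\qquad K_\ell=\kappa_{\phi_\ell}(K_{\ell-1}),\qquad \dot K_\ell=\kappa_{\phi_\ell'}(K_{\ell-1}),\qquad J_\ell=\dot K_{\ell+1}\circ\dots\circ\dot K_L,$$

with $J_L=\mathbf 1\mathbf 1^\top$. The limiting GP is $P=\mathcal N(0,K_L+\sigma^2I)$.

### 3.3 Heads and tails

We split a matrix $M\succeq0$ softly at the eigenvalue $r$, into a *head* and a *tail*:

$$M^\sharp=M^2(M+rI)^{-1},\qquad M^\flat=rM(M+rI)^{-1},\qquad M=M^\sharp+M^\flat .$$

The effective rank of the head is $d(M)=\operatorname{tr}M^2(M+rI)^{-2}$. Define

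$$\eta=\frac rN\Big(1+\sum_{\ell=0}^{L-1}d(K_\ell)+\sum_{\ell=1}^{L-1}d(J_\ell)\Big). \tag{1}$$

If $\lambda_i$ are the eigenvalues of $M$, then

$$r\,d(M)=\sum_i\lambda_i\cdot\frac{r\lambda_i}{(\lambda_i+r)^2}. \tag{2}$$

Thus $\eta$ is small when $r\ll N$ and the eigenvalues comparable to $r$ contribute only $o(N)$ to the traces of these kernels.

## 4 Approximation guarantees

For a random vector $U\in\mathbb R^N$, let $\mathcal I(U)=I(U;U+\sigma\zeta)$ be its mutual information with a noisy copy. For $U\sim\mathcal N(0,M)$ this equals $\gamma(M)=\frac12\log\det(I+M/\sigma^2)$. The following general proposition converts couplings into information bounds.

**Proposition 1** (Proof in Appendix A). *Let $U,V$ have finite second moments, and let $\omega=\mathcal W(U,V)$.*

1. *The KL divergence between $U+\sigma\zeta$ and $V+\sigma\zeta$, in either order, is at most $\omega^2/(2\sigma^2)$.*
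2. *$|\mathcal I(U)-\mathcal I(V)|\le\sqrt N\omega/\sigma+\omega^2/(2\sigma^2)$.*
3. *Let $\xi\sim\mathcal N(0,R)$ be independent of $(U,O)$. Let $\hat U$ be a function of $O$ with $\mathbb E|U-\hat U|^2\le\delta^2$. Then*
$$0\le\mathcal I(U+\xi)-\gamma(R)\le I(U;O)+\sqrt N\delta/\sigma+\delta^2/(2\sigma^2).$$

### 4.1 A deep network as a sum of shallow networks

Let $\psi_\ell(u)=\mathbb E\,\phi_\ell(u+v)$ with $v\sim\mathcal N(0,K_{\ell-1}^\flat)$. This is the activation averaged over the tail of its input. Put

$$\Psi_\ell=\kappa_{\phi_\ell}(K_{\ell-1},K_{\ell-1}^\sharp),\qquad \dot\Psi_\ell=\kappa_{\phi'_\ell}(K_{\ell-1},K_{\ell-1}^\sharp).$$

Next run a backward recursion that keeps only heads:

$$B_L=\mathbf 1\mathbf 1^\top,\qquad B_{\ell-1}=(B_\ell\circ\dot\Psi_\ell)^\sharp\quad(\ell=L,\dots,2).$$

Define

$$R_{\rm wide}=K_L-\sum_{\ell=1}^LB_\ell\circ\Psi_\ell+\sum_{\ell=1}^{L-1}B_\ell\circ K_\ell^\sharp . \tag{3}$$

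Let $T_\ell=\sqrt r\,(K_\ell+rI)^{-1/2}$ for $\ell<L$, and $T_L=I$. The shallow network attached to layer $\ell$ is

$$c_\ell=\frac1{\sqrt r}\sum_{a=1}^r b_{\ell a}\circ T_\ell\psi_\ell(u_{\ell a}),\qquad b_{\ell a}\sim\mathcal N(0,B_\ell),\quad u_{\ell a}\sim\mathcal N(0,K_{\ell-1}^\sharp), \tag{4}$$

where all the Gaussian vectors are independent. Its pre-activations come from the head of the forward kernel. Its readout weights vary with the input and come from the backward recursion.

**Theorem 2** (Proof in Appendix A). *The matrix $R_{\rm wide}$ is positive semidefinite. If $\xi\sim\mathcal N(0,R_{\rm wide})$ is independent of $c_1,\dots,c_L$, then*

$$\mathcal W^2\big(f,\;c_1+\dots+c_L+\xi\big)\le CN\sqrt{\eta+N/r^2}.$$

### 4.2 The KL divergence

For $N>r^2$, a simpler recursion applies:

$$A_0=K_0^\sharp,\qquad A_\ell=\kappa_{\phi_\ell}(K_{\ell-1},A_{\ell-1}),\qquad R_{\rm narrow}=K_L-A_L. \tag{5}$$

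**Theorem 3** (Proof in Appendix A). *Let $R=R_{\rm wide}$ if $N\le r^2$, and $R=R_{\rm narrow}$ otherwise. Put*

$$\varepsilon=\eta+\min\{N/r^2,\;r^2/N\}+1/r .$$

*Then, for every input set,*

$$|\mathcal I(f)-\gamma(R)|\le CN\varepsilon^{1/4},\qquad \Big|\mathrm{KL}(Q\|P)-\frac12\log\frac{\det(K_L+\sigma^2I)}{\det(R+\sigma^2I)}\Big|\le CN\varepsilon^{1/4}.$$

*The sum of $\varepsilon$ over the widths $r\in\{1,2,4,\dots\}$ with $r\le N$ is at most $C$. Hence these errors exceed $\delta N$ for at most $C\delta^{-4}$ such widths.*

In Thm 3 the responses are drawn from the network. When the inputs are well spread, the divergence is small in both directions. The network then also approximates data drawn from the exact GP, which is the criterion of Daskalakis et al. (2022).

**Proposition 4** (Proof in Appendix A). *If all inputs have unit length, then at any depth*

$$\max\{\mathrm{KL}(P\|Q),\ \mathrm{KL}(Q\|P)\}\le C\sqrt{N/r}\;\|XX^\top\|_F .$$

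For uniform inputs on the sphere, this is $o(N)$ whenever $r\to\infty$ and $N\ll rD$. If $r\asymp D$, the range is $N=o(D^2)$, compared with $N=o(D^{3/2})$ in Camilli et al. (2025).

### 4.3 Guarantees for GP regression

Write $\Lambda(X)=\gamma(K_L)-\gamma(R)$ for the input set $X$. Split $X$ into training and test inputs.

**Corollary 5** (Proof in Appendix A). *The predictive densities satisfy*

$$\mathbb E_Q\,\mathrm{KL}\big(Q(y_{\rm test}\mid y_{\rm train})\,\big\|\,P(y_{\rm test}\mid y_{\rm train})\big)=\Lambda(X)-\Lambda(X_{\rm train}),$$

*up to the sum of the errors in Thm 3 for $X$ and $X_{\rm train}$. The total posterior variance at the observed inputs satisfies*

$$\big|\mathbb E_Q\operatorname{tr}\operatorname{Cov}_Q(f\mid y)-\sigma^2\operatorname{tr}R(R+\sigma^2I)^{-1}\big|\le CN\varepsilon^{1/8}.$$

The first quantity is the expected negative log-predictive density that the network saves over its GP. The second statement says that the network has the average posterior uncertainty of a GP with kernel $R$.

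## 5 Explicit limits on the sphere

Let the inputs be independent and uniform on the unit sphere. Take $\phi_\ell=\phi$ with $\mathbb E\phi(g)^2=1$ for standard Gaussian $g$. Let $\kappa(t)=\mathbb E\phi(g)\phi(g')$, where $g,g'$ have correlation $t$. This is a power series with nonnegative coefficients. Put $k_0(t)=t$ and $k_\ell=\kappa(k_{\ell-1})$.

Let $D,r,N\to\infty$ with

$$D^q\ll N/r\ll D^{q+1},\qquad D^p\ll N\ll D^{p+1},$$

for fixed integers $p\ge q\ge1$. For a series $g$, let $\lfloor g\rfloor$ be its truncation to degree $q$. Let $g_{>p}$ be the sum of its coefficients of degree greater than $p$. Define

$$\beta_L=1,\qquad \beta_{\ell-1}=\big\lfloor\beta_\ell\,\kappa'(\lfloor k_{\ell-1}\rfloor)\big\rfloor .$$

**Theorem 6** (Proof in Appendix A). *Put $v_\infty=(k_L)_{>p}$ and*

$$v=\begin{cases}\Big(k_L-\sum_{\ell=1}^L\beta_\ell\,\kappa(\lfloor k_{\ell-1}\rfloor)\Big)_{>p}&\text{if }N\ll r^2,\\[2pt] 0&\text{if }N\gg r^2.\end{cases}$$

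*Then, in probability,*

$$\frac{\mathcal I(f)}N\to\frac12\log\Big(1+\frac v{\sigma^2}\Big),\qquad \frac{\mathrm{KL}(Q\|P)}N\to\frac12\log\frac{\sigma^2+v_\infty}{\sigma^2+v}.$$

Suppose the training and test sets have comparable sizes. By the chain rule, the expected negative log-predictive density per test point tends to $\frac12\log(2\pi e(\sigma^2+v))$. For the GP, $v$ is replaced by $v_\infty$. Thus $v$ and $v_\infty$ are the variances that the two models treat as extra noise.

Take $\phi=\cos+\sin$, so that $\kappa(t)=e^{t-1}$, and let $N=D^{2.8}$. Prop 4 and Thm 6 give the following limits.

| Width | $v$ for $L=1$ | $v$ for $L=2$ | $\mathrm{KL}(Q\Vert P)/N$ for $L=2$, $\sigma^2=0.1$ |
|---|---|---|---|
| $r\gg D^{1.8}$ | 0.080 | 0.139 | 0 |
| $D^{1.4}\ll r\ll D^{1.8}$ | 0 | 0.040 | 0.268 |
| $D^{0.8}\ll r\ll D^{1.4}$ | 0 | 0 | 0.436 |

The middle row is the phase created by depth. It also shows that the range $N\ll rD$ in Prop 4 is sharp.

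Fixed features need a much larger rank. Let $\Sigma\succeq0$ have rank $r$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_L$. Projection onto the null space of $\Sigma$, followed by eigenvalue interlacing, gives

$$\mathrm{KL}\big(P\,\|\,\mathcal N(0,\Sigma+\sigma^2I)\big)\ge\frac12\sum_{i>r}\Big(\frac{\lambda_i}{\sigma^2}-\log\Big(1+\frac{\lambda_i}{\sigma^2}\Big)\Big).$$

In this example all but $o(N)$ of the $\lambda_i$ tend to $v_\infty>0$, so the bound is $\Omega(N)$ for every $r\ll N$. Learned features achieve $o(N)$ as soon as $r\gg N/D$.

## A Omitted proofs

We use four standard facts.

- **(S1)** If $B\succeq0$ has diagonal at most $b$, then $M\mapsto B\circ M$ preserves $\succeq$. It multiplies the operator, Frobenius and nuclear norms by at most $b$ (Schur).
- **(S2)** We have $\|M\|_*\le\sqrt N\|M\|_F$ and $\|MM'\|_*\le\|M\|_F\|M'\|_F$. For $M,M'\succeq0$, also $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$ (Powers–Størmer).
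- **(S3)** A Lipschitz function applied to the eigenvalues of symmetric matrices has the same Lipschitz constant in Frobenius norm.
- **(S4)** If $z_t\sim\mathcal N(0,M+t\Delta)$ and $F$ has bounded continuous derivatives up to order two, then $\frac d{dt}\mathbb EF(z_t)=\frac12\sum_{i,j}\Delta_{ij}\mathbb E\,\partial_{ij}F(z_t)$.

Let $T=\sqrt r(M+rI)^{-1/2}$. Inspection of eigenvalues gives

$$M^\flat\preceq rI,\quad \|M^\flat\|_F^2=r^2d(M),\quad TMT=M^\flat,\quad \|I-T\|_F^2\le d(M)\le\operatorname{tr}M/r. \tag{6}$$

Also, $d$ is monotone under $\succeq$. The resolvent identity and (S3), applied to $t/\sqrt{t+r}$, give

$$\|M^\flat-M'^\flat\|\le\|M-M'\|,\qquad \|(M^\sharp)^{1/2}-(M'^\sharp)^{1/2}\|_F\le r^{-1/2}\|M-M'\|_F. \tag{7}$$

The first inequality holds in both the Frobenius and the nuclear norm.

By (S4), the entry $\kappa_g(K,A)_{ij}$ has derivative $\kappa_{g'}(K,A)_{ij}$ in $A_{ij}$. For $g\in\{\phi_\ell,\phi_\ell'\}$ and $\Gamma=K-A$, it follows that

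$$\kappa_g(K)-\kappa_g(K,A)=\Gamma\circ\int_0^1\kappa_{g'}(K,A+t\Gamma)\,dt\succeq0. \tag{8}$$

The integral is positive semidefinite and has bounded entries. The same argument shows that $\kappa_{\phi_\ell'}(K,A+t\Gamma)$ increases with $t$. Hence

$$\kappa_{\phi_\ell}(K)-\kappa_{\phi_\ell}(K,A)\succeq\Gamma\circ\kappa_{\phi_\ell'}(K,A). \tag{9}$$

By (8), $\dot\Psi_\ell\preceq\dot K_\ell$. Downward induction now gives

$$B_{\ell-1}\preceq B_\ell\circ\dot\Psi_\ell\preceq J_{\ell-1}. \tag{10}$$

In particular, the diagonals of all $B_\ell$, $K_\ell$ and $G_\ell$ are at most $C$.

### Proof of Proposition 1

Couple $U,V$ optimally and independently of $\zeta$. Part 1 follows from joint convexity of KL and the formula for two Gaussians of equal covariance.

For part 2, let $e^{-H}$ be the density of $V+\sigma\zeta$. Then $\nabla^2H\preceq\sigma^{-2}I$, and $\nabla H(V+\sigma\zeta)=\mathbb E[\zeta\mid V+\sigma\zeta]/\sigma$. Write $h$ for differential entropy. Gibbs' inequality, Taylor's theorem and Cauchy–Schwarz give

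$$h(U+\sigma\zeta)\le\mathbb EH(U+\sigma\zeta)\le h(V+\sigma\zeta)+\sqrt N\omega/\sigma+\omega^2/(2\sigma^2).$$

Exchange $U$ and $V$ for the other inequality.

For part 3, put $Y=U+\xi+\sigma\zeta$. Then

$$h(\xi+\sigma\zeta)=h(Y\mid U)\le h(Y)=I(Y;O)+h(Y\mid O)\le I(U;O)+h(Y-\hat U).$$

Apply part 2 to $U-\hat U+\xi$ and $\xi$. $\square$

### Proof of Theorem 2

**Lemma 7.** *Let $\mathsf b$ be an $(\mathcal F_t)$-Brownian motion of dimension at least $N$. Let $V=\int_0^1Y_t\,d\mathsf b_t\in\mathbb R^N$ be a square-integrable Itô integral, and put $M_t=Y_tY_t^\top$. Let $\bar M_t\succeq0$ be $\mathcal F_0$-measurable. There is a vector $\bar V$ whose conditional law given $\mathcal F_0$ is $\mathcal N(0,\int_0^1\bar M_t\,dt)$, with*

$$\mathbb E|V-\bar V|^2\le\int_0^1\mathbb E\|M_t-\bar M_t\|_*\,dt.$$

*Proof.* Choose a measurable polar decomposition $Y_t=M_t^{1/2}O_t$ with $O_tO_t^\top=I$. By Lévy's theorem, $\tilde{\mathsf b}=\int O\,d\mathsf b$ is an $(\mathcal F_t)$-Brownian motion. Set $\bar V=\int_0^1\bar M_t^{1/2}d\tilde{\mathsf b}_t$, and use the Itô isometry and (S2). $\square$

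**Lemma 8.** *For $g\in\{\phi_\ell,\phi_\ell'\}$, every entry of $r^{-1}g(Z_\ell)g(Z_\ell)^\top-\kappa_g(K_{\ell-1})$ has $L^4$ norm at most $C/\sqrt r$. Moreover, with $\Delta=G_{\ell-1}-K_{\ell-1}$,*

$$\mathbb E\big\|\kappa_{\phi_\ell}(G_{\ell-1})-K_\ell-\dot K_\ell\circ\Delta\big\|_*\le C\big(N/\sqrt r+N^{3/2}/r\big).$$

*Proof.* Given $G_{\ell-1}$, the columns of $Z_\ell$ are independent $\mathcal N(0,G_{\ell-1})$ vectors. So each entry of $r^{-1}g(Z_\ell)g(Z_\ell)^\top$ is an average of $r$ bounded independent variables, with mean $\kappa_g(G_{\ell-1})_{ij}$. By (S4), this mean differs from $\kappa_g(K_{\ell-1})_{ij}$ by at most $C(|\Delta_{ii}|+|\Delta_{jj}|+|\Delta_{ij}|)$. Induction from $G_0=K_0$ proves the first claim.

For the second claim, apply (S4) twice. This gives

$$\kappa_{\phi_\ell}(G_{\ell-1})=K_\ell+\dot K_\ell\circ\Delta+\tfrac12(H+H^\top)+H',$$

where

$$H=\operatorname{diag}(\Delta)\,\mathbb E_z\phi_\ell''(z)\phi_\ell(z)^\top,\qquad z\sim\mathcal N(0,K_{\ell-1}),\qquad |H'_{ij}|\le C(\Delta_{ii}^2+\Delta_{jj}^2+\Delta_{ij}^2).$$

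The matrix $H$ is an average of rank-one matrices, so $\|H\|_*\le C\sqrt N\|\operatorname{diag}\Delta\|_F$. Its expected nuclear norm is therefore at most $CN/\sqrt r$. Finally, $\mathbb E\|H'\|_*\le\sqrt N\,\mathbb E\|H'\|_F\le CN^{3/2}/r$. $\square$

Put $B_0=0$ and

$$R_\ell=B_\ell\circ(K_\ell-\Psi_\ell)-B_{\ell-1}\circ K_{\ell-1}^\flat .$$

By (9) and (10),

$$R_\ell\succeq(B_\ell\circ\dot\Psi_\ell-B_{\ell-1})\circ K_{\ell-1}^\flat\succeq0.$$

The sum of the $R_\ell$ is $R_{\rm wide}$, which proves positivity. Also

$$T_\ell\Psi_\ell T_\ell\preceq T_\ell K_\ell T_\ell\preceq K_\ell, \tag{11}$$

so $f$, $\xi$ and all $c_\ell$ have second moments at most $CN$. We may therefore assume $\epsilon:=\eta+N/r^2\le1$. Then $1/r=(r/N)(N/r^2)\le\epsilon$.

Write $U\approx V$ if $\mathcal W^2(U,V)\le CN\sqrt\epsilon$. Write $M\simeq M'$ if $\mathbb E\|M-M'\|_*\le CN\sqrt\epsilon$. Let $f_\ell$ have the mixture law

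$$\mathbb E\,\mathcal N\big(0,\;B_\ell\circ(T_\ell G_\ell T_\ell)\big).$$

Then $f_L$ has the law of $f$, and $f_0=0$. Adding an independent vector to both sides does not increase $\mathcal W$. So the theorem follows by applying the next lemma $L$ times.

**Lemma 9.** *For $1\le\ell\le L$, we have $f_\ell\approx c_\ell+\xi_\ell+f_{\ell-1}$, where the three summands are independent and $\xi_\ell\sim\mathcal N(0,R_\ell)$.*

*Proof.* Write $G=G_{\ell-1}$, $K=K_{\ell-1}$ and $\Delta=G-K$. Drop the subscript $\ell$ from $\phi,\psi,\Psi,\dot\Psi,\dot K,B,T$. By Lemma 8, $\mathbb E\Delta_{ij}^2\le C/r$.

For $a\le r$, take $g_a\sim\mathcal N(0,I)$, $b_a\sim\mathcal N(0,B)$ and a Brownian motion $\mathsf b_a$ in $\mathbb R^N$. Take all of these independent of each other and of $G$. Put

$$z_a=(G^\sharp)^{1/2}g_a+(G^\flat)^{1/2}\mathsf b_a(1),\qquad u_a=(K^\sharp)^{1/2}g_a .$$

Then $r^{-1/2}\sum_ab_a\circ T\phi(z_a)$ has the law of $f_\ell$. Define $c_\ell$ by (4), using these $b_a$ and $u_a$. Note that it is independent of $G$. Split

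$$\phi(z_a)=m_a+e_a,\qquad m_a=\mathbb E[\phi(z_a)\mid G,g_a].$$

For any vectors $(h_a)$ independent of $(b_a)$,

$$\mathbb E\Big|r^{-1/2}\sum_ab_a\circ h_a\Big|^2\le C\max_a\mathbb E|h_a|^2. \tag{12}$$

*Step 1: the head does not depend on the lower layers.* Let $H=(G^\sharp)^{1/2}-(K^\sharp)^{1/2}$. By (7), $\mathbb E\|H\|_F^2\le CN^2/r^2$. The diagonal entries of $G^\sharp$ and $K^\sharp$ are the squared row lengths of their square roots, and they are bounded. Hence

$$|G^\flat_{ii}-K^\flat_{ii}|\le|\Delta_{ii}|+C|H_{i\cdot}|.$$

The function $(x,s)\mapsto\mathbb E\phi(x+\sqrt s\,g)$ is Lipschitz in both variables. Therefore

$$\mathbb E|m_a-\psi(u_a)|^2\le C\,\mathbb E\big(\|H\|_F^2+\|\operatorname{diag}\Delta\|_F^2\big)\le CN\epsilon.$$

By (12), we may replace $r^{-1/2}\sum_ab_a\circ Tm_a$ by $c_\ell$.

Put $\hat\Psi=\mathbb E[m_am_a^\top\mid G]=\kappa_\phi(G,G^\sharp)$. Since $\|xx^\top-x'x'^\top\|_*\le|x-x'|(|x|+|x'|)$, the same bound gives $\hat\Psi\simeq\Psi$.

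*Step 2: the filter $T$ hardly changes the tail.* By (8), (6) and (S1), the matrix $\operatorname{Cov}(e_a\mid G)=\kappa_\phi(G)-\hat\Psi$ has operator norm at most $Cr$. For $\ell<L$, it follows that

$$\mathbb E|(I-T)e_a|^2\le Cr\,d(K_\ell)\le CN\eta.$$

For $\ell=L$ the left side is zero. Thus

$$f_\ell\approx c_\ell+V,\qquad V=r^{-1/2}\sum_ab_a\circ e_a .$$

*Step 3: the tail is conditionally Gaussian.* Let $\mathcal F_t$ be generated by $G$, all $b_a$ and $g_a$, and the Brownian paths up to time $t$. Put $p_a(t)=\mathbb E[\phi'(z_a)\mid\mathcal F_t]$. Itô's formula gives

$$e_a=\int_0^1\operatorname{diag}(p_a(t))\,(G^\flat)^{1/2}d\mathsf b_a(t).$$

So $V$ has the form required by Lemma 7, with

$$M_t=G^\flat\circ\frac1r\sum_a(b_a\circ p_a(t))(b_a\circ p_a(t))^\top .$$

Given $G$, the summands are independent, and their entries have bounded second moments. For $\bar M_t=\mathbb E[M_t\mid G]$, equations (6) and (7) give

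$$\mathbb E\|M_t-\bar M_t\|_F^2\le\frac Cr\,\mathbb E\|G^\flat\|_F^2\le C\Big(r\,d(K)+\frac{N^2}{r^2}\Big)\le CN\epsilon.$$

By (S2) and Lemma 7, $c_\ell+V\approx c_\ell+\bar V$. Given $\mathcal F_0$, the vector $\bar V$ is a centered Gaussian with covariance

$$\operatorname{Cov}(V\mid G)=B\circ(\kappa_\phi(G)-\hat\Psi).$$

This covariance depends only on $G$, so $\bar V$ is independent of $c_\ell$.

*Step 4: its covariance is that of the next network down.* By Lemma 8, Step 1 and (S1),

$$B\circ(\kappa_\phi(G)-\hat\Psi)\simeq B\circ(K_\ell-\Psi)+B\circ\dot K\circ\Delta. \tag{13}$$

If $\ell=1$, then $\Delta=0$ and the right side is $R_1$. Suppose $\ell\ge2$. We have

$$B\circ\dot K-B_{\ell-1}=B\circ(\dot K-\dot\Psi)+(B\circ\dot\Psi)^\flat .$$

By (8), the first term has entries at most $C|K^\flat_{ij}|$ in absolute value. By (6) and (10), the squared Frobenius norm of the sum is at most

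$$Cr^2\big(d(K)+d(J_{\ell-1})\big)\le CrN\eta.$$

The sum is deterministic, so its entrywise product with $\Delta$ has expected squared Frobenius norm at most $CN\eta$. By (S2), $B\circ\dot K\circ\Delta\simeq B_{\ell-1}\circ\Delta$.

Next, with $T'=T_{\ell-1}$,

$$\mathbb E\|\Delta-T'\Delta T'\|_*\le2\|I-T'\|_F\,\mathbb E\|\Delta\|_F\le CN\sqrt{d(K)/r}\le CN\epsilon.$$

Since $T'\Delta T'=T'GT'-K^\flat$, equation (13) becomes

$$B\circ(\kappa_\phi(G)-\hat\Psi)\simeq R_\ell+B_{\ell-1}\circ(T'GT').$$

This also holds for $\ell=1$, and both sides are positive semidefinite. Apply their square roots to a common standard Gaussian vector. By (S2), $\bar V\approx\xi_\ell+f_{\ell-1}$. This proves the lemma and the theorem. $\square$

### Proof of Theorem 3

Let $\Theta=(W_2,\dots,W_L,w)$. Write $f_i=F(z_i)$, where $z_i$ is row $i$ of $Z_1$ and the function $F$ depends on $\Theta$.

**Lemma 10.** *For all $i,j$, we have $\mathbb E\big(\nabla F(z_i)\cdot\nabla F(z_j)-(J_0)_{ij}\big)^2\le C/r$.*

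*Proof.* Let $s_\ell$ and $s_\ell'$ be rows $i$ and $j$ of $Z_\ell$. Define

$$\delta_L=\phi_L'(s_L)\circ w,\qquad \delta_\ell=\phi_\ell'(s_\ell)\circ(W_{\ell+1}\delta_{\ell+1}/\sqrt r),$$

and define $\delta'_\ell$ likewise. Put $\pi_\ell=\delta_\ell\cdot\delta'_\ell/r$ and $\pi_{L+1}=1$. The inner product in the lemma is $\pi_1$. Each $\delta_\ell$ equals $H_\ell w$, where $H_\ell$ is independent of $w$ and its operator norm has bounded moments of all orders.

Fix $\ell<L$. Put $W=W_{\ell+1}$, and let $\Pi$ project onto the span of $\phi_\ell(s_\ell)$ and $\phi_\ell(s_\ell')$. For an independent copy $W^\circ$, set

$$\tilde W=(I-\Pi)W+\Pi W^\circ.$$

The two forward passes use $W$ only through $\Pi W$. So $\tilde W$ is a standard Gaussian matrix independent of $(s_\ell,s'_\ell,\delta_{\ell+1},\delta'_{\ell+1})$.

Since $\Pi$ has rank at most two, $\|W-\tilde W\|_F/\sqrt r$ has bounded moments. Averaging over $w$ first shows that $|(W-\tilde W)\delta_{\ell+1}|/\sqrt r$ has bounded moments too, and likewise for $\delta'_{\ell+1}$. Replacing $W$ by $\tilde W$ in $\delta_\ell$ and $\delta'_\ell$ therefore changes $\pi_\ell$ by $O(r^{-1/2})$ in $L^2$.

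After this replacement, $\pi_\ell$ is an average of $r$ conditionally independent terms. Hence

$$\pi_\ell=\pi_{\ell+1}\,\frac{\phi'_\ell(s_\ell)\cdot\phi'_\ell(s_\ell')}r+O_{L^2}(r^{-1/2}).$$

For $\ell=L$ this follows directly by averaging over $w$. The fraction is bounded, and by Lemma 8 it equals $(\dot K_\ell)_{ij}+O_{L^2}(r^{-1/2})$. Downward induction finishes the proof. $\square$

**Lemma 11.** *Let $0\preceq A_0\preceq K_0$ be arbitrary, put $\Gamma=K_0-A_0$, and define $A_1,\dots,A_L$ by the recursion in (5). Write $Z_1=U+V$, where the columns of $U$ and $V$ are independent with laws $\mathcal N(0,A_0)$ and $\mathcal N(0,\Gamma)$. Let $c=\mathbb E[f\mid U,\Theta]$, and let $\xi\sim\mathcal N(0,K_L-A_L)$ be independent of it. Then*

$$\mathcal W^2(f,c+\xi)\le C\sqrt{N/r}\,\|\Gamma\|_F .$$

*Proof.* Realize column $a$ of $V$ as $\Gamma^{1/2}\mathsf b_a(1)$, and let $\mathcal F_0$ be generated by $(U,\Theta)$. By Itô's formula, $f-c$ has the form required by Lemma 7, with

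$$(M_t)_{ij}=\Gamma_{ij}\,\mathbb E[\nabla F(z_i)\cdot\nabla F(z_j')\mid\mathcal F_t].$$

Here $z'_j$ uses an independent continuation of the Brownian paths after time $t$.

The pair $(z_i,z'_j)$ is distributed as the first layer on two inputs. Their squared lengths are $(K_0)_{ii}$ and $(K_0)_{jj}$, and their inner product is $(A_0+t\Gamma)_{ij}$. Let $A_\ell(t)$ follow the recursion in (5), started at $A_0+t\Gamma$. Define

$$\bar M_t=\Gamma\circ\kappa_{\phi'_1}(K_0,A_0(t))\circ\dots\circ\kappa_{\phi_L'}(K_{L-1},A_{L-1}(t))\succeq0.$$

Lemma 10 for these two inputs, with Jensen's inequality, gives $\mathbb E\|M_t-\bar M_t\|_F^2\le C\|\Gamma\|_F^2/r$. By the chain rule, $\bar M_t=\frac d{dt}A_L(t)$, so its integral is $K_L-A_L$. Apply Lemma 7 and (S2). $\square$

**Lemma 12.** *$\|\mathbb EG_L-K_L\|_*\le CN/\sqrt r$.*

*Proof.* We use Lindeberg's replacement method. Write $Z_{L+1}=f$ and $W_{L+1}=w$. Let $f^{[\ell]}$ be the output when the columns of $Z_{\ell+1}$ are replaced by independent $\mathcal N(0,K_\ell)$ vectors. The second moment matrices of $f^{[0]}$ and $f^{[L]}$ are $\mathbb EG_L$ and $K_L$.

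In $f^{[\ell-1]}$ we have $Z_{\ell+1}=r^{-1/2}\sum_aY_a$. Here $Y_a$ is column $a$ of $\phi_\ell(Z_\ell)$ times row $a$ of $W_{\ell+1}$. These matrices are independent and centered, and their entries have bounded moments. Replacing them by Gaussian matrices of the same covariance yields $f^{[\ell]}$. We replace them one at a time.

Let $f(t)$ be the output when the summand being replaced is $tY$, for $0\le t\le r^{-1/2}$ and either choice of $Y$. Each coordinate of $f(t)$ and of its first three derivatives has bounded moments. This follows by induction over the layers. Given the previous layer, a derivative of a pre-activation is Gaussian, with variance equal to the mean square of the same derivative of the previous activations. The chain rule then bounds the derivatives of the new activations.

The third derivative of $f(t)f(t)^\top$ is a sum of four rank-one matrices, so its expected nuclear norm is at most $CN$. The Taylor terms of order at most two at $t=0$ have the same expectation for both choices of $Y$. Each of the $Lr$ replacements thus costs at most $CNr^{-3/2}$. $\square$

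We now prove the theorem. All the quantities compared are at most $CN$, so assume $\varepsilon\le1$.

*Observing a head.* Let $x\sim\mathcal N(0,M^\sharp)$, where $\operatorname{tr}M\le CN$ and $r\,d(M)\le N\eta$. Observe $o=x+\sqrt r\,g$, with $g$ an independent standard Gaussian vector. The eigenvalues of $M^\sharp/r$ are $\mu_i=\lambda_i^2/(r(\lambda_i+r))$. They satisfy

$$\sum_i\mu_i\le\frac{CN}r,\qquad \sum_i\frac{\mu_i}{1+\mu_i}\le2d(M)\le\frac{2N\eta}r.$$

The inequality $\log(1+\mu)\le\mu/\sqrt{1+\mu}$ and Cauchy–Schwarz give

$$\mathbb E|x-\mathbb E[x\mid o]|^2=r\sum_i\frac{\mu_i}{1+\mu_i}\le2N\eta,\qquad I(x;o)=\frac12\sum_i\log(1+\mu_i)\le\frac{CN\sqrt\eta}r. \tag{14}$$

These bounds also hold for $x\sim\mathcal N(0,\mathbf 1\mathbf 1^\top)$, because $r\le N\eta$.

*The case $N\le r^2$.* By (1) and (10), the bounds (14) apply to every $u_{\ell a}$ and $b_{\ell a}$. Let $O$ consist of all $2Lr$ noisy observations. Then $I(\sum_\ell c_\ell;O)\le CN\sqrt\eta$.

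Define $\hat c_\ell$ by (4), with the conditional means $\hat b,\hat u$ in place of $b,u$. Then $c_\ell-\hat c_\ell$ is a normalized sum of independent centered copies of

$$(b-\hat b)\circ T_\ell\psi_\ell(u)+\hat b\circ T_\ell\big(\psi_\ell(u)-\psi_\ell(\hat u)\big).$$

By (11), the first term has second moment at most $C\,\mathbb E|b-\hat b|^2$. The second has second moment at most $C\,\mathbb E|u-\hat u|^2$. So $\mathbb E|c_\ell-\hat c_\ell|^2\le CN\eta$, and Prop 1(3) gives

$$\Big|\mathcal I\Big(\sum_\ell c_\ell+\xi\Big)-\gamma(R)\Big|\le CN\sqrt\eta.$$

Thm 2 and Prop 1(2) now give the bound on $\mathcal I(f)$.

*The case $N>r^2$.* Use Lemma 11 with $A_0=K_0^\sharp$. By (6), $\mathcal W^2(f,c+\xi)\le CN\sqrt\eta$.

Put $\tau=r^2/N$. Let $O$ observe the columns of $U$ as above, and each entry of $\Theta$ with independent Gaussian noise of variance $\tau$. Since $\Theta$ has at most $Lr^2$ entries,

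$$I(c;O)\le CN\sqrt\eta+Lr^2\log(1+1/\tau)\le CN(\sqrt\eta+\sqrt\tau).$$

Let $(U^*,\Theta^*)$ be a conditionally independent copy of $(U,\Theta)$ given $O$. Run the network on this copy with the same $V$. Corresponding entries of $\Theta$ and $\Theta^*$ form independent standard Gaussian pairs with correlation $1/(1+\tau)$.

Let $a_\ell$ be the expected squared distance between corresponding columns of $Z_\ell$ and $Z_\ell^*$. By (14), $a_1\le4N\eta$. The activations are bounded and Lipschitz, so $a_{\ell+1}\le Ca_\ell+CN\tau$. By Jensen's inequality,

$$\mathbb E|c-\mathbb E[c\mid O]|^2\le\mathbb E|f-f^*|^2\le CN(\eta+\tau).$$

Parts 2 and 3 of Prop 1 again give the bound on $\mathcal I(f)$.

*The divergence.* Computing $\mathbb E_Q[-\log P(y)]-h(y)$ gives

$$\mathrm{KL}(Q\|P)=\gamma(K_L)-\mathcal I(f)+\tfrac12\operatorname{tr}\big[(K_L+\sigma^2I)^{-1}(\mathbb EG_L-K_L)\big].$$

By Lemma 12, the last term is $O(N/\sqrt r)$.

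*Summing over widths.* The matrices $K_\ell$ and $J_\ell$ do not depend on $r$, and their traces are at most $CN$. For $\lambda>0$, summation over dyadic $r$ gives

$$\sum_r\frac{r\lambda}{(\lambda+r)^2}\le\sum_r\min\Big\{\frac r\lambda,\frac\lambda r\Big\}\le4.$$

By (2), the spectral terms of $\eta$ have a bounded sum. The remaining terms of $\varepsilon$ form geometric series. $\square$

### Proof of Proposition 4

Use Lemma 11 with $A_0=0$. The inputs have equal lengths, so $A_L=\alpha\mathbf 1\mathbf 1^\top$, where $\alpha$ is the limiting kernel at two orthogonal unit inputs. Also $c=(w\cdot\bar h)\mathbf 1$, where $\bar h$ is the expectation of a row of $\Xi_L$ over $W_1$.

The number $|\bar h|^2$ is the conditional expectation of the off-diagonal entry of $G_L$ for two orthogonal unit inputs. By Lemma 8, $\mathbb E\big||\bar h|^2-\alpha\big|\le C/\sqrt r$. Given $\bar h$, the vector $c$ is Gaussian, so

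$$\mathcal W^2\big(c,\mathcal N(0,A_L)\big)\le N\,\mathbb E(|\bar h|-\sqrt\alpha)^2\le CN/\sqrt r.$$

Since $\|K_0\|_F\ge\sqrt N$, Lemma 11 yields $\mathcal W^2(f,\mathcal N(0,K_L))\le C\sqrt{N/r}\,\|K_0\|_F$. Apply Prop 1(1). $\square$

### Proof of Corollary 5

The first claim follows from the chain rule for KL and two applications of Thm 3.

For the second, regard $\mathcal I(f)$ and $\gamma(R)$ as functions of $s=\sigma^{-2}$. The first is concave, with derivative $\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid y)$ (Guo et al. 2005). The second has derivative $\frac12\operatorname{tr}R(I+sR)^{-1}$, and its second derivative is at most $N/(2s^2)$ in absolute value.

The matrix $R$ does not depend on $s$, and the bound in Thm 3 holds uniformly on $[s/2,3s/2]$. For $\varepsilon\le1$, compare the left and right difference quotients of the two functions at step $s\varepsilon^{1/8}/2$. By concavity, their derivatives differ by at most $CN\varepsilon^{1/8}$. For $\varepsilon>1$ the claim is trivial. $\square$

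### Proof of Theorem 6

Write $g[M]$ for a series applied entrywise. Write $M\doteq g$ if $\|M-g[K_0]\|_*=o(N)$ in probability. All $K_\ell$ have unit diagonal. Hence $K_\ell=k_\ell[K_0]$, $\kappa_\phi(K_\ell,A)=\kappa[A]$ and $\kappa_{\phi'}(K_\ell,A)=\kappa'[A]$.

We use two facts for fixed $m$. A polynomial of degree $m$ applied entrywise to $K_0$ has rank at most $(D+1)^m$. Also, $\mathbb E(K_0)_{ij}^{2m}=O(D^{-m})$ for $i\ne j$.

*Heads are truncations.* Let $g$ have nonnegative summable coefficients. Write $M=g[K_0]=M_1+M_2$, where $M_1=\lfloor g\rfloor[K_0]$. Both parts are positive semidefinite, and

$$\operatorname{rank}M_1=o(N/r),\qquad \mathbb E\|M_2\|_F^2=O(N+N^2D^{-q-1})=o(Nr).$$

Weyl's inequality gives $d(M)\le\operatorname{rank}M_1+\|M_2\|_F^2/r^2=o(N/r)$. Applying this to the $K_\ell$ and $J_\ell$ shows that $\varepsilon\to0$. Next,

$$M^\flat-M_2=rM_1(M+rI)^{-1}-M_2M(M+rI)^{-1}.$$

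The operator norm of $rM_1^{1/2}(M+rI)^{-1}$ is at most $\sqrt r$. By (S2),

$$\|M^\flat-M_2\|_*\le\sqrt{r\operatorname{tr}M_1\operatorname{rank}M_1}+\|M_2\|_F\sqrt{d(M)}=o(N).$$

Together with (7), this shows that $M'\succeq0$ and $M'\doteq g$ imply $M'^\sharp\doteq\lfloor g\rfloor$.

*The recursions.* By (S1), $\doteq$ respects entrywise products of positive semidefinite matrices with bounded diagonal. When the diagonals are at most one, it also respects application of $\kappa$ and $\kappa'$. Indeed, truncating either series costs at most $N$ times the sum of the omitted coefficients in nuclear norm.

Consequently $B_\ell\doteq\beta_\ell$ and

$$R_{\rm wide}\doteq k_L-\sum_{\ell\le L}\beta_\ell\,\kappa(\lfloor k_{\ell-1}\rfloor)+\sum_{\ell<L}\beta_\ell\lfloor k_\ell\rfloor .$$

If $N\ll r^2$, then $D^{2q}\ll N^2/r^2\ll N$, so $2q\le p$. The last sum then has no terms of degree greater than $p$. Since $q\ge1$, we also have $A_0\doteq k_0$, and hence $R_{\rm narrow}\doteq0$.

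*The determinants.* Suppose $M\succeq0$, $\operatorname{tr}M\le CN$ and $M\doteq g$, where $g$ has absolutely summable coefficients. The two facts above show that $M-g_{>p}I$ is a matrix of rank $o(N)$ plus a matrix of nuclear norm $o(N)$.

So all but $m=o(N)$ eigenvalues of $M$ equal $g_{>p}+o(1)$. By concavity of the logarithm, the others contribute at most $m\log(1+CN/m)=o(N)$ to $\gamma(M)$. Thus $\gamma(M)/N\to\frac12\log(1+g_{>p}/\sigma^2)$. Apply this to $K_L$ and $R$, and use Thm 3. $\square$
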